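\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\allowdisplaybreaks

\title{\Large\bf The Maximum Maximum in Distribution-constrained Stopping:\\ a Factor $e$ and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the stopping times of a Brownian motion with a prescribed atomless law, the expected running maximum is largest for the time at which the drawdown reaches a suitable boundary \cite{BEES,DZ}. We ask how far this optimality can be extended from the mean to all tail probabilities of the maximum.

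An exact extension is impossible. For an explicit law, no stopping time is optimal at all levels within a factor less than $5/4$. For Brownian motion with unit drift, no factor less than $2$ works for all laws. The drawdown rule itself can lose an arbitrarily large factor. Its worst-case loss in the $L^q$ norm of the maximum is at most $2\sqrt e$, and tends to $2\sqrt e$ as $q\to\infty$. In contrast, we prove that the one-sided barrier of Shiryaev's inverse first-passage problem is optimal within the factor $e$ at all levels simultaneously. This holds for lower barriers of every right-continuous, stochastically monotone Markov process. In that class, $e$ is the best constant for the barrier rule, even among processes with continuous paths.
\end{abstract}

\section{Introduction}

Let $B$ be a Brownian motion started at zero, relative to a filtration $(\cF_t)$ satisfying the usual conditions. For a process $Z$ write $Z_t^*:=\sup_{s\le t}Z_s$, and put
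\[
 M_t:=B_t^*,\qquad Y_t:=B_t-M_t .
\]
For a probability measure $\mu$ on $(0,\infty)$, let $\cT^\mu$ be the set of stopping times with law $\mu$. We study the family of problems
\begin{equation}\label{eq:problem}
 \sup_{\rho\in\cT^\mu}\E[F(M_\rho)],\qquad F\ge0\ \text{nondecreasing},
\end{equation}
and ask how well a single stopping time can do in all of them.

Stopping under a constraint on the law of the stopping time was introduced by Bayraktar and Miller \cite{BM} and by Beiglb\"ock et al.\ \cite{BEES}. For $F(m)=m$, and $\mu$ with a moment of order $3/2$, it is shown in \cite{BEES} that \eqref{eq:problem} is solved by a \emph{drawdown rule}
\begin{equation}\label{eq:drawdown}
 \hat\tau=\inf\{t>0:Y_t\le b(t)\},
\end{equation}
where $b:(0,\infty)\to[-\infty,0]$ is upper semicontinuous. Deng and Zhang \cite[Theorems 2.11 and 2.12]{DZ} construct $b$ from a variational inequality and prove optimality for every atomless $\mu$. They also indicate an extension to certain rewards $cM_t+h(Y_t)$ \cite[Remark 2.13]{DZ}. The only functions of the maximum alone in that class are affine.

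For the Skorokhod embedding problem, where the law of $B_\tau$ is prescribed, much more is true. The Az\'ema--Yor time \cite{AY} maximizes every nondecreasing function of $M_\tau$ at once among uniformly integrable embeddings. It produces a \emph{maximum maximum}; see \cite{HOST}. To measure how much of this survives, we use the following notion.

\begin{definition}\label{def:maximal}
A stopping time $\tau\in\cT^\mu$ is \emph{$C$-maximal} for a process $Z$ if
\[
 \Pbb(Z^*_\rho\ge m)\le C\,\Pbb(Z^*_\tau\ge m)\qquad\text{for all }\rho\in\cT^\mu,\ m\in\R .
\]
Equivalently, $\E[F(Z^*_\rho)]\le C\,\E[F(Z^*_\tau)]$ for all such $\rho$ and all nondecreasing $F\ge0$.
\end{definition}

There are three questions: (i) whether some constant $C$, independent of $\mu$, can always be achieved; (ii) how small it can be; (iii) how the drawdown rule performs.

The answer to (i) comes from a rule that ignores the maximum. Shiryaev's inverse first-passage problem asks for a boundary $\beta$ such that the first passage of $B$ below $\beta$ has law $\mu$. After Anulova's work on the two-sided version \cite{Anulova}, it was solved by Chen et al.\ \cite{CCCS} and by Ekstr\"om and Janson \cite{EJ}. This stopping time is the Root-type solution of Deng and Huang \cite{DH}. It is known to be optimal for terminal rewards $U(t,B_t)$ such that $(\partial_t+\frac12\partial_{xx})U$ is nondecreasing in $x$, under integrability conditions \cite[Theorem 2.7]{DH}; see also \cite[Corollary 1.1]{BEES}. The proof in \cite{DH} rests on the fact that the rule keeps the highest paths alive at every time. For the reward $\1_{\{M\ge m\}}$ this is wasteful: a path that has already reached $m$ survives in place of one that might still do so. We know of no earlier bound on the resulting loss.

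Our contribution has three parts. First, we prove that the one-sided barrier is $e$-maximal, for every stochastically monotone Markov process with right-continuous paths. Examples show that $e$ cannot be lowered for this rule, even for an absorbed Ornstein--Uhlenbeck process.

Second, we prove lower bounds that apply to all stopping times. A constant valid for every $\mu$ must be at least $5/4$ for $B_t$, and at least $2$ for $B_t+t$. The best such constants therefore lie in $[5/4,e]$ and $[2,e]$, respectively. We do not determine their exact values.

Third, we show that the drawdown rule achieves no constant independent of $\mu$, even if the level may also be changed by a constant factor. For the norms $\|M\|_q$, $q\ge1$, it is optimal within the factor $2\sqrt e$, and no smaller factor works for all $q$ and all atomless $\mu$.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:main} states the results. The factor $e$ and its sharpness are proved in Section~\ref{sec:e}, the lower bounds for arbitrary stopping times in Section~\ref{sec:lower}, and the results on the drawdown rule in Section~\ref{sec:drawdown}.

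\section{Main results}\label{sec:main}

\subsection{Optimality of the one-sided barrier up to the factor $e$}

An \emph{up-set} is one of the sets $\varnothing$, $\R$, $(x,\infty)$ or $[x,\infty)$. Of any two up-sets, one contains the other.

\begin{definition}\label{def:monotone}
A real-valued adapted process $X$ is a \emph{monotone Markov process} if, for all $s<t$ and every up-set $A$, there is a nondecreasing $\phi:\R\to[0,1]$ with $\Pbb(X_t\in A\mid\cF_s)=\phi(X_s)$.
\end{definition}

Examples are L\'evy processes and one-dimensional diffusions, with any initial law. For an arbitrary function $\beta:(0,\infty)\to[-\infty,\infty]$, define
\[
 \theta_\beta:=\inf\{t>0:X_t<\beta(t)\},\qquad\inf\varnothing:=\infty .
\]
If $X$ is right-continuous, this is a stopping time by Lemma~\ref{lem:countable} below. In this subsection stopping times may be infinite, and $Z^*_\infty:=\sup_{t\ge0}Z_t$.

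\begin{theorem}\label{thm:e}
Let $X$ be a right-continuous monotone Markov process. Let $Z_t=f(t,X_t)$, where $f:[0,\infty)\times\R\to\R$ is continuous and is nondecreasing in its second variable. If a stopping time $\rho$ satisfies $\Pbb(\rho>t)\le\Pbb(\theta_\beta>t)$ for all $t\ge0$, then
\[
 \E[F(Z^*_\rho)]\le e\,\E[F(Z^*_{\theta_\beta})]
\]
for every nondecreasing $F:(-\infty,\infty]\to[0,\infty]$.
\end{theorem}

For $X=B$ and any law $\mu$ on $(0,\infty)$, there is a boundary $\beta$ with $\theta_\beta\sim\mu$ \cite[Theorem 2.3 and Lemma 6.2]{EJ}. Denote this stopping time by $\theta^\mu$.

\begin{corollary}\label{cor:BM}
For every law $\mu$ on $(0,\infty)$, the time $\theta^\mu$ is $e$-maximal for all the processes $f(t,B_t)$ with $f$ as above. In particular,
\[
 \|M_\rho\|_q\le e^{1/q}\,\|M_{\theta^\mu}\|_q\qquad\text{for all }\rho\in\cT^\mu,\ q\ge1 .
\]
\end{corollary}

Thus one stopping time serves for all levels, all drifts and all moving targets of this form. The constant in Theorem~\ref{thm:e} is sharp.

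\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For a Poisson process $X$ with initial value uniform on $(-1,0)$, there are a boundary $\beta$ and a stopping time $\rho\sim\theta_\beta$ such that $\Pbb(X^*_\rho\ge0)=1$ and $\Pbb(X^*_{\theta_\beta}\ge0)=1/e$.
\item For every $\varepsilon>0$ there is a level $m$ with the following property. For the Ornstein--Uhlenbeck process $X$ started at $0$ and absorbed at $m$, there are a boundary $\beta$ and a bounded stopping time $\rho\sim\theta_\beta$ such that
\[
 \Pbb(X^*_\rho\ge m)>1-\varepsilon,\qquad \Pbb(X^*_{\theta_\beta}\ge m)<1/e+\varepsilon .
\]
\end{enumerate}
\end{theorem}

\subsection{Lower bounds for arbitrary stopping times}

Theorem~\ref{thm:sharp} concerns one particular rule. The next result shows that, for Brownian motion, a constant loss is unavoidable whichever rule is used. The filtration may be larger than that of $B$, so randomized rules are included.

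\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\mu$ be the law of the exit time of $B$ from $(-1,1)$. If $C<5/4$, no element of $\cT^\mu$ is $C$-maximal for $B$.
\item For every $C<2$ there is an atomless law $\mu$ with compact support in $(0,\infty)$ such that no element of $\cT^\mu$ is $C$-maximal for $(B_t+t)_{t\ge0}$.
\end{enumerate}
\end{theorem}

In particular, no other choice of stopping times can bring the constant $e$ in the first assertion of Corollary~\ref{cor:BM} below $2$.

\begin{remark}
The rule $\theta^\mu$ can lose a factor $2$ even without drift. If $\rho$ is the hitting time of $1$ and $\mu$ is its law, then $\theta^\mu$ is the hitting time of $-1$, and $\Pbb(M_{\theta^\mu}\ge1)=1/2$.
\end{remark}

\subsection{The loss of the drawdown rule}

For atomless $\mu$, let $\hat\tau\in\cT^\mu$ be the rule \eqref{eq:drawdown}. Two rules of this form with the same law agree almost surely \cite[Lemma 4.4]{BEES}. For $q\ge1$ define
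\[
 K_q:=\sup_\mu\ \sup_{\rho\in\cT^\mu}\frac{\|M_\rho\|_q}{\|M_{\hat\tau}\|_q},
\]
where $\mu$ ranges over the atomless laws with a finite moment of order $q/2$. The optimality theorem of \cite{DZ} gives $K_1=1$.

\begin{theorem}\label{thm:drawdown}
\begin{enumerate}[label=\textup{(\roman*)}]
\item $K_q\le2\sqrt e$ for every $q\ge1$, and $\lim_{q\to\infty}K_q=2\sqrt e$.
\item For every $K\ge1$ there are an atomless, compactly supported law $\mu$, a time $\rho\in\cT^\mu$ and a level $m>0$ such that
\[
 \Pbb(M_\rho\ge Km)>K\,\Pbb(M_{\hat\tau}\ge m).
\]
\end{enumerate}
\end{theorem}

So for $F(m)=m^q$ and $q\to\infty$, the worst-case loss of the drawdown rule in \eqref{eq:problem} is $(2\sqrt e+o(1))^q$, while that of $\theta^\mu$ is at most $e$.

\section{Proof of the factor $e$}\label{sec:e}

\subsection{Discrete case}

Let $X_0,\dots,X_N$ be a monotone Markov process for a discrete filtration $(\cF_k)$. Fix up-sets $C_0,\dots,C_N$ with $C_N=\varnothing$, and up-sets $D_0,\dots,D_N$. Put
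\[
 \theta:=\min\{k:X_k\notin C_k\},\qquad T:=\min\{k:X_k\in D_k\},\qquad\min\varnothing:=\infty .
\]
Thus $\theta$ is a lower barrier rule, and $T$ is the time at which a target is reached.

\begin{proposition}\label{prop:discrete}
Let $\rho\le N$ be a stopping time with $\Pbb(\rho>k)\le\Pbb(\theta>k)$ for all $k$. Then $\Pbb(T\le\rho)\le e\,\Pbb(T\le\theta)$.
\end{proposition}

We propagate an inequality between tail functions of surviving paths, as in the recursion of \cite[Section 4]{EJ} and the comparison in \cite{DH}. The new ingredient is a convex function $\Lambda$ that accounts for the paths which $\theta$ keeps after time $T$.

\begin{proof}
Let $G:=\Pbb(T\le\rho)$, and suppose that $\Pbb(T\le\theta)<G/e$. The function
\begin{equation}\label{eq:kappa}
 \kappa(j):=(G-j)\log\frac{G}{G-j}
\end{equation}
is an increasing concave bijection from $[0,G-G/e)$ onto $[0,G/e)$, with derivative $\kappa'(j)=1-\kappa(j)/(G-j)>0$. Its inverse $\Lambda$ is therefore increasing and convex, and
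\begin{equation}\label{eq:Lambda}
 \Lambda(0)=0,\qquad\Lambda'(0)=1,\qquad\Lambda<G,\qquad
 \frac1{\Lambda'(h)}=1-\frac{h}{G-\Lambda(h)} .
\end{equation}
Set $h_k:=\Pbb(T\le\theta\wedge k)$ and $H_k:=\Pbb(T\le\rho\wedge k)$, with $h_{-1}=H_{-1}=0$. By our supposition, every $h_k$ lies in the domain of $\Lambda$. Define the measures
\begin{align*}
 u_k(A)&:=\Pbb(T\ge k,\ \theta\ge k,\ X_k\in A),\\
 u_k^\circ(A)&:=\Pbb(T>k,\ \theta\ge k,\ X_k\in A),\\
 u_k^+(A)&:=\Pbb(T>k,\ \theta>k,\ X_k\in A),
\end{align*}
and define $w_k,w_k^\circ,w_k^+$ in the same way with $\rho$ in place of $\theta$. We prove by induction that, for $0\le k\le N$ and every up-set $A$,
\begin{equation}\label{eq:induction}
 H_{k-1}+w_k(A)\le\Lambda(h_{k-1})+\Lambda'(h_{k-1})\,u_k(A).
\end{equation}
For $k=0$ both sides equal $\Pbb(X_0\in A)$. Assume that \eqref{eq:induction} holds for some $k\le N$.

\medskip
\noindent\emph{Step 1: paths that reach the target.}
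We have $u_k(A\cup D_k)=h_k-h_{k-1}+u_k^\circ(A)$ and $w_k(A\cup D_k)=H_k-H_{k-1}+w_k^\circ(A)$. Apply \eqref{eq:induction} to the up-set $A\cup D_k$, and then use the convexity of $\Lambda$:
\begin{align}
 H_k+w_k^\circ(A)
 &\le\Lambda(h_{k-1})+\Lambda'(h_{k-1})(h_k-h_{k-1})+\Lambda'(h_{k-1})\,u_k^\circ(A)\notag\\
 &\le\Lambda(h_k)+\Lambda'(h_k)\,u_k^\circ(A).\label{eq:step1}
\end{align}
The choice $A=\varnothing$ gives
\begin{equation}\label{eq:HLambda}
 H_k\le\Lambda(h_k).
\end{equation}

\noindent\emph{Step 2: paths that are stopped.}
Let $k<N$. We show that, for every up-set $A$,
\begin{equation}\label{eq:step2}
 H_k+w_k^+(A)\le\Lambda(h_k)+\Lambda'(h_k)\,u_k^+(A).
\end{equation}
If $A\subseteq C_k$, then $u_k^+(A)=u_k^\circ(A)$ and $w_k^+(A)\le w_k^\circ(A)$, so \eqref{eq:step1} applies.

Otherwise $A\supseteq C_k$, and $u_k^+(A)=\Pbb(T>k,\theta>k)$. Put $R:=\Pbb(T>k,\rho>k)$. By \eqref{eq:HLambda},
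\[
 R\ge\Pbb(k<T\le\rho)=G-H_k\ge G-\Lambda(h_k)>0 .
\]
Since $\Pbb(\theta>k)\ge\Pbb(\rho>k)\ge R$, it follows from \eqref{eq:Lambda} that
\[
 u_k^+(A)\ge\Pbb(\theta>k)-h_k\ge R-h_k
 \ge R\Bigl(1-\frac{h_k}{G-\Lambda(h_k)}\Bigr)=\frac{R}{\Lambda'(h_k)} .
\]
Hence $w_k^+(A)\le R\le\Lambda'(h_k)u_k^+(A)$. Adding \eqref{eq:HLambda} gives \eqref{eq:step2}.

\medskip
\noindent\emph{Step 3: the transition.}
Let $k<N$, and write $\Pbb(X_{k+1}\in A\mid\cF_k)=\phi(X_k)$ with $\phi$ nondecreasing. Then
\[
 u_{k+1}(A)=\int\phi\,du_k^+=\int_0^1u_k^+(\{\phi>s\})\,ds,
\]
and the same identity holds for $w$, because $\rho$ is a stopping time. Each $\{\phi>s\}$ is an up-set. Integrating \eqref{eq:step2} over $s\in(0,1)$ gives \eqref{eq:induction} for $k+1$.

\medskip
This completes the induction. For $k=N$, inequality \eqref{eq:HLambda} reads $G=H_N\le\Lambda(h_N)<G$, a contradiction.
\end{proof}

\subsection{Passage to continuous time}

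The following lemma replaces the landmark construction of \cite{CCCS}. It requires no regularity of the boundary.

\begin{lemma}\label{lem:countable}
For every $\beta$ there is a countable set $S\subset(0,\infty)$ such that $\theta_\beta=\inf\{t\in S:X_t<\beta(t)\}$ on every right-continuous path.
\end{lemma}

\begin{proof}
For rational $a$ let $I_a:=\{t>0:\beta(t)>a\}$. Let $S_a$ consist of a countable dense subset of $I_a$, together with the countably many points of $I_a$ that are isolated from the right in $I_a$. Put $S:=\bigcup_aS_a$.

Suppose that $X_t<\beta(t)$, and choose a rational $a$ between these two values. There are $s_j\in S_a$ with $s_j\ge t$ and $s_j\to t$. By right-continuity, $X_{s_j}<a<\beta(s_j)$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:e}]
Fix $m\in\R$ and an integer $H\ge1$. Let $\pi_n\supseteq\{0,H\}$ be finite sets increasing to $(S\cup\mathbb Q)\cap[0,H]$. Define
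\begin{gather*}
 \theta_n:=\min\{t\in\pi_n\setminus\{0\}:X_t<\beta(t)\}\wedge H,\qquad
 \rho_n:=\min\{t\in\pi_n:t\ge\rho\wedge H\},\\
 T_n:=\min\{t\in\pi_n:Z_t>m\}.
\end{gather*}
Lemma~\ref{lem:countable} gives $\theta_n\downarrow\theta_\beta\wedge H$. For $t\in\pi_n$ with $t<H$,
\[
 \Pbb(\rho_n>t)=\Pbb(\rho>t)\le\Pbb(\theta_\beta>t)\le\Pbb(\theta_n>t).
\]
The sets $\{x:f(t,x)>m\}$ are up-sets, so Proposition~\ref{prop:discrete} yields
\[
 \Pbb(T_n\le\rho_n)\le e\,\Pbb(T_n\le\theta_n)\le e\,\Pbb(Z^*_{\theta_n}>m).
\]
Since $Z^*$ is right-continuous, the limit of the right-hand side is at most $e\,\Pbb(Z^*_{\theta_\beta}\ge m)$.

Suppose that $Z_t>m$ for some $t\le\rho$ with $t<H$. The first point of $\pi_n$ in $[t,H]$ is at most $\rho_n$, and it decreases to $t$. Hence $T_n\le\rho_n$ for large $n$. By Fatou's lemma, and then letting $H\to\infty$,
\[
 \Pbb(Z^*_\rho>m)\le e\,\Pbb(Z^*_{\theta_\beta}\ge m),\qquad m\in\R .
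\]
Taking one-sided limits in $m$ gives $\Pbb(Z^*_\rho\in A)\le e\,\Pbb(Z^*_{\theta_\beta}\in A)$ for every upper interval $A$ of $(-\infty,\infty]$. Apply this to $A=\{F>s\}$ and integrate over $s>0$.
\end{proof}

\subsection{Sharpness of the constant}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Let $X_t=\Pi_t-U$, where $\Pi$ is a Poisson process of rate $1$ and $U$ is independent and uniform on $(0,1)$. Let $J$ be the first jump time. Take $\beta(t)=t-1$ for $t\le1$ and $\beta(t)=-\infty$ for $t>1$. Then $\theta_\beta=1-U$ if $J>1-U$, and $\theta_\beta=\infty$ otherwise. So $\theta_\beta$ has density $e^{-t}$ on $(0,1)$, and
\[
 \Pbb(X^*_{\theta_\beta}\ge0)=\Pbb(\theta_\beta=\infty)=1/e .
\]
Let $\rho=J$ if $J\le1$, and $\rho=\infty$ otherwise. Then $\rho\sim\theta_\beta$ and $X^*_\rho\ge0$ almost surely.

In this example, the two rules have reached the target by time $t\le1$ with probabilities $j=1-e^{-t}$ and $te^{-t}=\kappa(j)$. This explains the choice \eqref{eq:kappa}.

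\medskip
(ii) Let $dV_t=-V_t\,dt+dB_t$, let $T_m$ be the hitting time of $m$, and put $X_t:=V_{t\wedge T_m}$. Solutions driven by the same noise remain ordered, so $X$ is a monotone Markov process.

We use the classical fact that, for $V_0=0$, the ratio $T_m/\E_0[T_m]$ converges in law to a standard exponential variable as $m\to\infty$ \cite{NRS}. The same limit holds from any fixed starting point, by recurrence, the strong Markov property and $\E_0[T_m]\to\infty$.

Fix $n\ge3$, and put $c:=1/n$, $\Delta:=-\E_0[T_m]\log(1-c)$ and $t_k:=k\Delta$. Then $\Pbb_x(T_m\le\Delta)\to c$, and by monotonicity the convergence is locally uniform in $x$. From now on $V_0=0$. Each $V_t$ is centered Gaussian with variance at most $1/2$. The Markov property therefore gives, uniformly over events $A\in\cF_{t_k}$ contained in $\{T_m>t_k\}$,
\begin{equation}\label{eq:memoryless}
 \Pbb(A\cap\{T_m\le t_{k+1}\})=c\,\Pbb(A)+o(1),\qquad m\to\infty .
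\end{equation}
Also, $p_k:=\Pbb(T_m>t_k)\to(1-c)^k$.

For large $m$ we choose $\beta(t_k)<m$, $1\le k\le n-2$, so that $\Pbb(\theta_\beta>t_k)=p_k$. We set $\beta=-\infty$ at all other times before a large time $L>t_{n-2}$, and $\beta=+\infty$ from $L$ on.

Suppose that the first $k-1$ thresholds have been chosen. They determine $h_j:=\Pbb(T_m\le\theta_\beta\wedge t_j)$ for $j\le k$. Absorbed paths are not stopped by these thresholds, so $\Pbb(\theta_\beta\wedge T_m>t_{j-1})=p_{j-1}-h_{j-1}$. By \eqref{eq:memoryless},
\[
 h_j=h_{j-1}+c\,(p_{j-1}-h_{j-1})+o(1),\qquad\text{whence}\qquad h_k\to kc(1-c)^{k-1}.
\]
Since $k\le n-2$, this limit is smaller than $(1-c)^k$. Thus $h_k<p_k<p_{k-1}$ for large $m$. The function $y\mapsto\Pbb(\theta_\beta>t_{k-1},X_{t_k}\ge y)$ is continuous on $(-\infty,m)$, with limits $p_{k-1}$ and $h_k$ at the two ends. Hence the required threshold $\beta(t_k)$ exists.

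Let $\rho$ be the first of $t_1,\dots,t_{n-2}$ that is at least $T_m$, and let $\rho=L$ if there is none. Then $\rho\sim\theta_\beta$, and
\[
 \Pbb(X^*_\rho\ge m)=\Pbb(T_m\le L),\qquad
 \Pbb(X^*_{\theta_\beta}\ge m)\le\Pbb(\theta_\beta=L)=p_{n-2}.
\]
Since $(1-1/n)^{n-2}\to1/e$, it suffices to take $n$, then $m$, then $L$ large.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{Brownian motion without drift}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
By L\'evy's theorem, $-Y$ has the law of $|B|$. So the drawdown rule for $\mu$ is $\hat\tau=\inf\{t:Y_t=-1\}$, and $M_{\hat\tau}$ is exponential with mean $1$ \cite{Taylor}. Since $Y_t^2-t$ is a martingale, every $\tau\in\cT^\mu$ satisfies the Dubins--Schwarz bound \cite{DS}
\begin{equation}\label{eq:mean}
 \E[M_\tau]=\E[-Y_\tau]\le\E[\tau]^{1/2}=1 .
\end{equation}
We construct a competitor $\rho_m\in\cT^\mu$ for each level $m>0$.

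Let $m\ge1$, and let $\sigma$ be the hitting time of $m-1$. On $\{\hat\tau<\sigma\}$ put $\rho_m:=\hat\tau$. On $\{\sigma<\hat\tau\}$ let $\rho_m$ be the first exit from $(m-2,m)$ after $\sigma$. On the latter event $Y_\sigma=0$, so both $\hat\tau-\sigma$ and $\rho_m-\sigma$ have conditional law $\mu$ given $\cF_\sigma$. Hence $\rho_m\sim\mu$, and
\[
 \Pbb(M_{\rho_m}\ge m)=\tfrac12e^{1-m}.
\]

Let $0<m<1$, and let $\sigma$ be the exit time from $(m-2,m)$. Put $\rho_m:=\inf\{t\ge\sigma:|B_t-B_\sigma|=1-m\}$. The exit time from $(-1,1)$ is the sum of two independent pieces: the time for $|B|$ to reach $1-m$, and a remaining time with the law of $\sigma$. The time $\rho_m$ consists of the same two pieces in the opposite order. Hence $\rho_m\sim\mu$, and
\[
 \Pbb(M_{\rho_m}\ge m)\ge\Pbb(B_\sigma=m)=1-\tfrac m2 .
\]

If $\tau$ is $C$-maximal, integration over $m$ and \eqref{eq:mean} give
\[
 C\ge C\,\E[M_\tau]\ge\int_0^1\Bigl(1-\frac m2\Bigr)dm+\int_1^\infty\frac{e^{1-m}}2\,dm=\frac54 .\qedhere
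\]
\end{proof}

\subsection{Brownian motion with drift}

We concentrate $\mu$ on a window in which $B$ is nearly constant on the relevant scale. The problem then becomes one about the sum of two random variables with given marginals, for which we use the coupling of Makarov \cite{Makarov} and R\"uschendorf \cite{Ruschendorf}. Write $\bar\Phi$ for the standard normal survival function.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $Z_t=B_t+t$. For $n\ge2$, let $Q_n:(0,1)\to\R$ be the inverse survival function of a standard normal variable conditioned to lie in $[-n^{1/4},n^{1/4}]$. Then $Q_n\to\bar\Phi^{-1}$ pointwise. Let $\mu_n$ be the law of $n+\sqrt n\,Q_n(U)$, with $U$ uniform. Put
\[
 s_n:=n-n^{3/4},\qquad\eta_n:=\frac{B_{s_n}}{\sqrt{s_n}},\qquad
 R_n:=\sup_{|t-n|\le n^{3/4}}\Bigl|\frac{Z^*_t-t}{\sqrt n}-\eta_n\Bigr| .
\]
By scaling, $R_n$ has the law of
\[
 \sup_{|t-1|\le n^{-1/4}}\Bigl|\sup_{s\le t}\bigl(B_s-\sqrt n\,(t-s)\bigr)-\frac{B_{s_n/n}}{\sqrt{s_n/n}}\Bigr|,
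\]
which tends to zero by the uniform continuity of $B$ on $[0,2]$. Thus $R_n\to0$ in probability. Every $\tau\in\cT^{\mu_n}$ satisfies
\begin{equation}\label{eq:static}
 \Bigl|\frac{Z^*_\tau-n}{\sqrt n}-\eta_n-\frac{\tau-n}{\sqrt n}\Bigr|\le R_n .
\end{equation}

\noindent\emph{Step 1: a competitor for each level.}
Fix $x>0$ and put $a:=2\bar\Phi(x)<1$. Let $r(u):=a-u$ for $u<a$, and $r(u):=u$ otherwise. This map preserves the uniform law on $(0,1)$. The variable
\[
 \rho_n:=n+\sqrt n\,Q_n\bigl(r(\bar\Phi(\eta_n))\bigr)
\]
is $\cF_{s_n}$-measurable and at least $s_n$, so $\rho_n\in\cT^{\mu_n}$. By \eqref{eq:static}, $(Z^*_{\rho_n}-n)/\sqrt n$ converges in law to $\eta+\xi$, where $\eta$ is standard normal and $\bar\Phi(\xi)=r(\bar\Phi(\eta))$.

Since $x>0$, the function $d\mapsto\bar\Phi(x-d)+\bar\Phi(x+d)$ is nondecreasing on $[0,\infty)$. On the event $\{\bar\Phi(\eta)<a\}$ we therefore have
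\[
 \bar\Phi(\xi)=2\bar\Phi(x)-\bar\Phi(\eta)\le\bar\Phi(2x-\eta),
\]
that is, $\eta+\xi\ge2x$. This event has probability $a$. Consequently,
\begin{equation}\label{eq:competitor}
 \liminf_{n\to\infty}\Pbb\bigl(Z^*_{\rho_n}\ge n+2y\sqrt n\bigr)\ge2\bar\Phi(x),\qquad 0<y<x .
\end{equation}

\noindent\emph{Step 2: one rule for all levels.}
Suppose that for every $n$ some $\tau_n\in\cT^{\mu_n}$ is $C$-maximal. Along a subsequence, $(\eta_n,(\tau_n-n)/\sqrt n)$ converges in law to a pair $(\eta',\xi')$ with standard normal marginals. Combine \eqref{eq:static}, \eqref{eq:competitor} and the portmanteau theorem, and let $x\downarrow y$. This gives
\[
 C\,\Pbb\Bigl(\frac{\eta'+\xi'}2\ge y\Bigr)\ge2\bar\Phi(y),\qquad y>0 .
\]
Integrating over $y$ and using the convexity of the positive part, we obtain
\[
 2\,\E[B_1^+]\le C\,\E\Bigl[\Bigl(\frac{\eta'+\xi'}2\Bigr)^+\Bigr]\le C\,\E[B_1^+].
\]
Hence $C\ge2$.
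\end{proof}

\section{Proof of the results on the drawdown rule}\label{sec:drawdown}

We compare $\hat\tau$ with a time of the same law that is independent of $B$. For moments of order $q\ge1$, the drawdown rule is never worse than the independent time. When $\mu$ is concentrated near a few dates with rapidly decreasing weights, it turns out to be hardly better. Comparisons with an independent time are the subject of decoupling inequalities, and Theorem~\ref{thm:drawdown}(ii) is related in spirit to Talagrand's example in that theory; see \cite{HMS}.

\subsection{The upper bound}

\begin{lemma}\label{lem:harris}
For every atomless $\mu$ and every $q\ge1$,
\[
 \E[M_{\hat\tau}^q]\ge\E[|B_1|^q]\,\E[\hat\tau^{q/2}]\ge(q/e)^{q/2}\,\E[\hat\tau^{q/2}].
\]
\end{lemma}

\begin{proof}
A random vector is \emph{associated} if any two bounded nondecreasing functions of it are nonnegatively correlated. Nondecreasing functions of independent variables are associated, and association is preserved by limits in law \cite{EPW}.

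Fix $t>0$, and for $j>1/t$ put $\zeta_j:=1\wedge\min_{1/j\le s\le t}(Y_s-b(s))$. The minimum is attained, by lower semicontinuity. Since $Y_s=\min_{r\le s}(B_s-B_r)$, none of $M_t$, $Y_t$, $\zeta_j$ decreases when a nondecreasing function vanishing at $0$ is added to $B$. All three are continuous for the uniform norm. Approximating $B$ by piecewise linear interpolations, we see that $(M_t,Y_t,\zeta_j)$ is associated. The events $\{\zeta_j>0\}$ decrease to $\{\hat\tau>t\}$ up to a null set. Hence, for every $\gamma\ge0$ that is nondecreasing in both variables,
\begin{equation}\label{eq:harris}
 \E[\gamma(M_t,Y_t)\1_{\{\hat\tau>t\}}]\ge\Pbb(\hat\tau>t)\,\E[\gamma(M_t,Y_t)].
\end{equation}
For unbounded $\gamma$ this follows by truncation. It holds trivially for $t=0$.

Take a grid $0=t_0<\dots<t_N=H$, and let $\sigma$ be the first grid point that is at least $\hat\tau\wedge H$. We have $\E[M_{t_{k+1}}^q-M_{t_k}^q\mid\cF_{t_k}]=\gamma_k(M_{t_k},Y_{t_k})$, where
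\[
 \gamma_k(m,y):=\E\bigl[\bigl(m+(y+M_{t_{k+1}-t_k})^+\bigr)^q-m^q\bigr].
\]
This function is nondecreasing in $y$, and also in $m\ge0$ because $q\ge1$. By \eqref{eq:harris} and $\E[M_t^q]=t^{q/2}\,\E[|B_1|^q]$,
\begin{align*}
 \E[M_\sigma^q]&=\sum_{k<N}\E[\gamma_k(M_{t_k},Y_{t_k})\1_{\{\hat\tau>t_k\}}]\\
 &\ge\E[|B_1|^q]\sum_{k<N}\Pbb(\hat\tau>t_k)\bigl(t_{k+1}^{q/2}-t_k^{q/2}\bigr)
 =\E[|B_1|^q]\,\E[\sigma^{q/2}].
\end{align*}
Let the mesh tend to zero, and then let $H\to\infty$. This proves the first inequality. For the second, Stirling's bound $\Gamma(y)\ge\sqrt{2\pi}\,y^{y-1/2}e^{-y}$ gives
\[
 \E[|B_1|^q]=\frac{2^{q/2}}{\sqrt\pi}\,\Gamma\Bigl(\frac{q+1}2\Bigr)
 \ge\sqrt{\frac2e}\,\Bigl(1+\frac1q\Bigr)^{q/2}\Bigl(\frac qe\Bigr)^{q/2}\ge\Bigl(\frac qe\Bigr)^{q/2}.\qedhere
\]
\end{proof}

For $|B_\rho|$ in place of $M_\rho$, the constant in the next lemma goes back to Davis \cite{Davis} and to Carlen and Kr\'ee \cite{CK}. We check that it also covers the one-sided maximum.

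\begin{lemma}\label{lem:BDG}
For every finite stopping time $\rho$ and every $q\ge1$, we have $\|M_\rho\|_q\le2\sqrt q\,\|\rho^{1/2}\|_q$.
\end{lemma}

\begin{proof}
We may assume that $\rho$ is bounded. The Az\'ema--Yor martingale $M^q+qM^{q-1}Y=q\int M^{q-1}dB$ gives
\begin{equation}\label{eq:AY}
 \E[M_\rho^q]=q\,\E[M_\rho^{q-1}|Y_\rho|].
\end{equation}

\noindent\emph{Case $1\le q\le2$.}
By \eqref{eq:AY} and H\"older's inequality, $\|M_\rho\|_q\le q\|Y_\rho\|_q$. For $\varepsilon>0$ the weight $(\varepsilon+t)^{q/2-1}$ is nonincreasing, and $Y_t^2-t$ is a martingale. Hence
\[
 \E[Y_\rho^2(\varepsilon+\rho)^{q/2-1}]\le\E\int_0^\rho(\varepsilon+t)^{q/2-1}dt\le\frac2q\,\E[(\varepsilon+\rho)^{q/2}].
\]
Apply H\"older's inequality again and let $\varepsilon\to0$. This gives $\|Y_\rho\|_q\le\sqrt{2/q}\,\|\rho^{1/2}\|_q$, so the claim holds with the constant $\sqrt{2q}$.

\smallskip
\noindent\emph{Case $2\le q\le4$.}
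Since $Y=0$ on the support of $dM$, the process $(\varepsilon+M_t)^{q-2}(Y_t^2-t)$ is a supermartingale. Letting $\varepsilon\to0$ gives $\E[M_\rho^{q-2}Y_\rho^2]\le\E[M_\rho^{q-2}\rho]$. By \eqref{eq:AY} and the Cauchy--Schwarz and H\"older inequalities,
\[
 \E[M_\rho^q]\le q^2\,\E[M_\rho^{q-2}\rho]\le q^2\,\|M_\rho\|_q^{q-2}\,\|\rho^{1/2}\|_q^2 .
\]
The claim holds with the constant $q\le2\sqrt q$.

\smallskip
\noindent\emph{Case $q\ge4$.}
Let $v$ be the parabolic cylinder function of order $q$, that is, the solution of $v''=(x^2/4-q-\frac12)v$ which decays at $+\infty$. Let $z$ be its largest zero. Davis \cite{Davis} proved that $\|B_\rho\|_q\le z\|\rho^{1/2}\|_q$ for $q\ge2$. By Doob's inequality it suffices to show that $z\le2(q-1)/\sqrt q$. This is clear if $z\le3$, so suppose that $z>3$.

The lowest Dirichlet eigenvalue of $-\frac{d^2}{dy^2}+cy$ on $(0,\infty)$ is $ac^{2/3}$, where $-a=-2.338\ldots$ is the first zero of the Airy function. Since $x^2/4\ge z^2/4+z(x-z)/2$, integration by parts gives
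\[
 q+\frac12=\frac{\int_z^\infty(v'^2+x^2v^2/4)\,dx}{\int_z^\infty v^2\,dx}
 \ge\frac{z^2}4+a\Bigl(\frac z2\Bigr)^{2/3}\ge\frac{z^2}4+\frac52 .
\]
Thus $z^2\le4(q-2)\le4(q-1)^2/q$.
\end{proof}

\subsection{A family of examples}

Fix dates $0=t_0<t_1<\dots<t_{n+1}$ and numbers $c_1,\dots,c_n>0$. Write
\[
 \Delta_k:=t_k-t_{k-1},\qquad S_k:=c_1+\dots+c_k,\qquad S_0:=0,\qquad
 \ell:=\sum_{k=1}^n\sqrt{2c_k\Delta_k}.
\]
In this subsection, $C$ and the constants implied by $\asymp$ depend only on these data, and $o(1)$ refers to $q\to\infty$.

\begin{lemma}\label{lem:example}
For all large $q$ there are an atomless, compactly supported law $\mu$, a time $\rho\in\cT^\mu$, and a time $\tau^0\ge\hat\tau$ with values in $\{t_1,\dots,t_{n+1}\}$, such that
\begin{gather}
 \E\bigl[e^{\lambda M_{t_k}}\1_{\{\tau^0=t_k\}}\bigr]\le C(1+\lambda)^n\,e^{\lambda^2t_k/2-qS_{k-1}},
 \qquad\lambda>0,\ 1\le k\le n+1,\label{eq:ex-upper}\\
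 \Pbb\bigl(M_\rho\ge(\ell-o(1))\sqrt q\bigr)\ge C^{-1}e^{-qS_n}.\label{eq:ex-lower}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: a discrete drawdown rule.}
Put $\varepsilon_k:=e^{-qc_k}$ for $k\le n$, and $\varepsilon_{n+1}:=0$. Let
\[
 \tau^0:=\min\{t_k:k\ge1,\ Y_{t_k}\le-\varepsilon_k\}.
\]
The transition density of $Y$ over the time $\Delta_k$ lies between two positive constants on $[-1,0]^2$. Hence $\Pbb(\tau^0>t_k)\asymp e^{-qS_k}$ for $k\le n$.

Let $A_j:=\max_{t_{j-1}\le s\le t_j}B_s-B_{t_{j-1}}$ and $A_j':=\max_{t_{j-1}\le s\le t_j}B_s-B_{t_j}$. The pairs $(A_j,A_j')$ are independent, and
\[
 M_{t_k}\le A_1+\dots+A_k,\qquad\{\tau^0=t_k\}\subseteq\{A_j'<\varepsilon_j\text{ for all }j<k\}.
\]
By the reflection principle, $(A_j,A_j')$ has density $-2g_j'(x+y)$ on $(0,\infty)^2$, where $g_j$ is the centered Gaussian density with variance $\Delta_j$. Integration by parts in $x$ gives
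\begin{align*}
 \E\bigl[e^{\lambda A_j}\1_{\{A_j'<\varepsilon_j\}}\bigr]
 &=2\int_0^{\varepsilon_j}\Bigl(g_j(y)+\lambda\int_0^\infty e^{\lambda x}g_j(x+y)\,dx\Bigr)dy\\
 &\le2\varepsilon_j\,(g_j(0)+\lambda)\,e^{\lambda^2\Delta_j/2}.
\end{align*}
Also $\E[e^{\lambda A_k}]\le2e^{\lambda^2\Delta_k/2}$. Multiplying these bounds proves \eqref{eq:ex-upper}.

\medskip
\noindent\emph{Step 2: removal of the atoms.}
For $0<\delta<\min_k\Delta_k$, put $s_0:=0$ and $s_k:=t_k-\delta$ for $k\ge1$. Define
\[
 b(t):=-\varepsilon_k-\frac{t_k-t}{t-s_k}\qquad\text{for }s_k<t\le t_k,\quad1\le k\le n+1 .
\]
Set $b=-\infty$ elsewhere on $(0,t_{n+1})$, and $b=0$ after $t_{n+1}$. This boundary is upper semicontinuous and left-continuous. Its hitting time $\hat\tau$, given by \eqref{eq:drawdown}, therefore satisfies $\{\hat\tau=t\}\subseteq\{Y_t=b(t)\}$. So the law $\mu$ of $\hat\tau$ is atomless, and $\hat\tau$ is the drawdown rule for $\mu$. Moreover $\hat\tau\le\tau^0$, and $\mu$ is carried by the intervals $(s_k,t_k]$.

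We have $b\le-\varepsilon_k$ on $(s_k,t_k]$, and $Y$ is continuous. Hence $\Pbb(\hat\tau>t_k)\to\Pbb(\tau^0>t_k)$ as $\delta\to0$. We can thus choose $\delta\le1/q$ so that
\[
 p_k:=\Pbb(\hat\tau>t_k)\asymp e^{-qS_k},\qquad0\le k\le n .
\]

\noindent\emph{Step 3: the competitor.}
For $1\le k\le n$ and large $q$, define $x_k$ by $\bar\Phi(x_k)=p_k/p_{k-1}$. Then $x_k=(1+o(1))\sqrt{2qc_k}$. Let $J$ be the first $k\le n$ such that
\[
 B_{s_k}-B_{s_{k-1}}<x_k\sqrt{s_k-s_{k-1}},
\]
and let $J=n+1$ if there is none. Then $\{J=k\}\in\cF_{s_k}$ and $\Pbb(J=k)=\mu((s_k,t_k])$.

As in \cite{BM}, we randomize by means of a Brownian bridge. The variable $U:=\bar\Phi\bigl((2B_{s_1/2}-B_{s_1})/\sqrt{s_1}\bigr)$ is uniform, $\cF_{s_1}$-measurable and independent of $J$. On $\{J=k\}$, let $\rho$ be the $U$-quantile of $\mu$ conditioned on $(s_k,t_k]$. Then $\rho\in\cT^\mu$. On the event $\{J=n+1\}$, which has probability $p_n$,
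\[
 M_\rho\ge B_{s_n}\ge\sum_{k=1}^nx_k\sqrt{s_k-s_{k-1}}=(\ell+o(1))\sqrt q .
\]
This proves \eqref{eq:ex-lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drawdown}]
(i) For $\rho\in\cT^\mu$, Lemmas~\ref{lem:BDG} and \ref{lem:harris} give
\[
 \|M_\rho\|_q\le2\sqrt q\,\|\hat\tau^{1/2}\|_q\le2\sqrt e\,\|M_{\hat\tau}\|_q .
\]
For the lower bound, apply Lemma~\ref{lem:example} with $c_k=c>0$ and $t_k=e^{2c(k-1)}$ for $k\ge1$. Use the inequality $x^q\le(q/(e\lambda))^qe^{\lambda x}$ and \eqref{eq:ex-upper}, with $\lambda=\sqrt{q/t_k}\le\sqrt q$. This gives
\[
 \E[M_{\hat\tau}^q]\le C(1+\sqrt q)^n\sum_{k=1}^{n+1}\Bigl(\frac{qt_k}e\Bigr)^{q/2}e^{-qc(k-1)}
 =C(n+1)(1+\sqrt q)^n\Bigl(\frac qe\Bigr)^{q/2}.
\]
On the other hand, \eqref{eq:ex-lower} gives $\|M_\rho\|_q\ge(\ell e^{-nc}-o(1))\sqrt q$. Since $\Delta_k\ge(1-e^{-2c})t_k$, we obtain
\[
 \liminf_{q\to\infty}K_q\ge\sqrt e\,\ell e^{-nc}\ge\sqrt e\,\sqrt{2c(1-e^{-2c})}\,\sum_{j=1}^ne^{-jc}.
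\]
As $n\to\infty$ and then $c\to0$, the right-hand side tends to $2\sqrt e$.

\medskip
(ii) Fix $n>2K$, and apply Lemma~\ref{lem:example} with $c_k=2^{-k}$ and $t_k=2^k$ for $k\ge1$. Then $\ell\ge n$, $S_n=1-2^{-n}$ and $S_{k-1}+2/t_k=1$. Put $m:=2\sqrt q$. Markov's inequality and \eqref{eq:ex-upper}, with $\lambda=m/t_k\le\sqrt q$, give
\[
 \Pbb(M_{\hat\tau}\ge m)\le C(1+\sqrt q)^n\sum_{k=1}^{n+1}e^{-q(S_{k-1}+2/t_k)}=C(n+1)(1+\sqrt q)^ne^{-q}.
\]
For large $q$, \eqref{eq:ex-lower} gives $\Pbb(M_\rho\ge Km)\ge C^{-1}e^{-q(1-2^{-n})}$. The ratio of the second probability to the first tends to infinity with $q$.
\end{proof}

\end{document}
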